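# SUPEREFFICIENCY AND MODEL SELECTION: AN APPROXIMATE COMPLETE CLASS THEOREM

Claude

*Autonomous unpublished manuscript*

Consistent model selection produces superefficient estimators. We prove a converse. In a regular parametric model, suppose that an estimator of a linear function of the parameter has, at every parameter value, a root-$n$ limit distribution with finite second moments. For every $\varepsilon>0$ there are a countable list of Lipschitz submodels and a consistent selection procedure such that the post-model-selection estimator is, up to $\varepsilon$, at least as good in asymptotic mean-squared error at *every* parameter value. For a scalar parameter of interest, or for normal limits, the comparison holds simultaneously for all symmetric convex losses below a fixed exponential envelope. With randomized selection among approximately correct linear restrictions that change with sample size, it does so in general. In the first result, $\varepsilon$ cannot be zero, the submodels cannot be required to be smooth, and the existence of limit distributions cannot be dropped.

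## 1. INTRODUCTION

Estimators are often compared through their limit distributions at fixed parameter values. Consistent model selection does very well by this standard, because it delivers the limit distribution that one would obtain from knowing the true submodel (Pötscher, 1991; Fan and Li, 2001). Leeb and Pötscher (2005, 2008) explained that this "oracle" property is an instance of Hodges' superefficiency and that it is compatible with very poor finite-sample behavior; see also Wu and Zhou (2019).

This paper asks whether the connection also runs in the other direction. An estimator may be built by shrinkage, by averaging, or by some device that refers to no submodel at all. Can its limit distributions offer a gain that model selection cannot offer? We show that, up to an arbitrarily small error, they cannot. We work in a regular parametric model and call an estimator *convergent* if it has a root-$n$ limit distribution with finite second moments at every parameter value. The results are as follows.

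1. Every convergent estimator of a linear function of the parameter is matched in asymptotic mean-squared error, up to $\varepsilon$ and at all parameter values, by consistent selection from a fixed countable list of Lipschitz submodels followed by restricted estimation. In normal regression the second step is ordinary restricted least squares.
2. If the parameter of interest is scalar or the limits are normal, one such procedure works simultaneously for all symmetric convex losses below a fixed exponential envelope. In the scalar case it also matches interval probabilities.
3. If selection may be randomized and the candidates may change with sample size, then approximately correct *linear* restrictions suffice. All these convex losses are then covered, for vector parameters and nonnormal limits as well.
4. The first result becomes false if $\varepsilon=0$, if the submodels must be continuously differentiable, or if convergence is not assumed.

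The classical theory deals with superefficiency by excluding it or by showing that it is rare. Hájek's (1970) convolution theorem is restricted to regular estimators. The theorems of Le Cam (1953) and Bahadur (1964), and the almost-everywhere convolution theorem (van der Vaart, 1998, Theorem 8.9), leave out a Lebesgue null set. The closest result to ours is due to Vovk (2009), who proved that for a one-dimensional parameter an asymptotically normal estimator can beat the information bound at only countably many points.

For model selection, however, the exceptional set is the part that matters, since it contains the restricted models. We give a bound that remains valid on this set, in any dimension and with nuisance parameters, together with a procedure that attains it up to $\varepsilon$. The given estimator need not be asymptotically normal or asymptotically linear, and it need not be as good as maximum likelihood.

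There are two main ingredients. One is an information inequality in the convex order that needs equivariance only to first order (Proposition A.3). The other is an extension result that turns the possibly fractal sets on which an estimator is superefficient into submodels, at almost no cost in efficiency (Proposition B.1).

Section 2 states the results, and Section 3 gives the examples behind point 4. Remarks and conclusions follow in Sections 4 and 5. The proofs of the results in Section 2 are in the Appendixes.

## 2. MATCHING A GIVEN ESTIMATOR BY MODEL SELECTION

Let $\Theta\subseteq\mathbb R^k$ be nonempty and open, and let $P_{n,\theta}$ be the distribution of the sample of size $n$. The parameter of interest is $A\theta$, where $A$ is a given $p\times k$ matrix. We write $B(x,r)$ for the closed Euclidean ball and use the positive semidefinite order for symmetric matrices. Regularity means the following.

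**Assumption 1.** For each $n$, the map $\theta\mapsto P_{n,\theta}$ is continuous in total variation.

**Assumption 2.** There are a continuous positive definite matrix function $J$ on $\Theta$ and estimators $\hat\theta_n$ with the following property. If $\theta_n\to\theta\in\Theta$ and $h_n\to h$, then under $P_{n,\theta_n}$ the vector $Z_n=\sqrt n(\hat\theta_n-\theta_n)$ converges in distribution to $N(0,J(\theta)^{-1})$, and

$$\log\frac{dP_{n,\theta_n+h_n/\sqrt n}}{dP_{n,\theta_n}}=h'J(\theta)Z_n-\tfrac12h'J(\theta)h+o_P(1).$$

This is locally uniform asymptotic normality together with the existence of an efficient estimator. Both assumptions hold in the normal linear regression model with known variance $\sigma^2$ and $X'X/n\to Q>0$. There $\hat\theta_n$ is the least-squares estimator and $J=Q/\sigma^2$. The example of Leeb and Pötscher (2005) is the case $k=2$, $A=(1,0)$. From now on, $Z_n=\sqrt n(\hat\theta_n-\theta)$ with $\theta$ fixed.

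For an estimator $T_n$ of $A\theta$, let $L_{n,\theta}$ be the distribution of $\sqrt n(T_n-A\theta)$ under $P_{n,\theta}$. The estimator is *convergent* if, for every $\theta\in\Theta$, $L_{n,\theta}$ converges weakly to a probability measure $L_\theta$ with finite second moments.¹ No uniformity or continuity in $\theta$ is assumed.

Fix a positive definite consistent estimator $\hat J_n$ of $J(\theta)$. For a nonempty set $M\subseteq\mathbb R^k$, the *restricted estimator* $\hat\theta_n(M)$ is a measurable minimizer of

$$(x-\hat\theta_n)'\hat J_n(x-\hat\theta_n)$$

over the closure of $M$. In regression with $\hat J_n=X'X/(n\sigma^2)$, this is restricted least squares. A selection procedure $\hat M_n$ gives the post-model-selection estimator $\tilde\theta_n=\hat\theta_n(\hat M_n)$.

For a linear subspace $H$ with basis matrix $\Lambda$, put

$$\Sigma_H(\theta)=\Lambda(\Lambda'J(\theta)\Lambda)^{-1}\Lambda',\qquad \Gamma_H(\theta)=A\Sigma_H(\theta)A',$$

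with $\Sigma_{\{0\}}=0$. In the model $M=\theta+H$ we have $\sqrt n(\hat\theta_n(M)-\theta)=\Sigma_H(\theta)J(\theta)Z_n+o_P(1)$. Thus $\Gamma_H(\theta)$ is the oracle covariance matrix for $A\theta$.

Let $\mathcal L$ be the class of convex functions $\ell$ on $\mathbb R^p$ with $\ell(x)=\ell(-x)$ and $0\le\ell(x)\le e^{|x|}$. It contains the class $\mathcal Q$ of quadratic forms lying between $0$ and $|x|^2$. We say that $\tilde\theta_n$ *$\varepsilon$-matches $T_n$ for* $\mathcal L_0\subseteq\mathcal L$ if the following holds for every $\theta\in\Theta$: the distributions of $\sqrt nA(\tilde\theta_n-\theta)$ under $P_{n,\theta}$ are tight, and each of their weak accumulation points $\tilde L$ satisfies²

$$\int\ell\,d\tilde L\le\int\ell\,dL_\theta+\varepsilon\qquad\text{for all }\ell\in\mathcal L_0.\tag{1}$$

### 2.1. Consistent Selection from a Fixed List of Models

A *Lipschitz model* of dimension $d$ is a nonempty set which, in some linear coordinates $(u,w)\in\mathbb R^d\times\mathbb R^{k-d}$, has the form

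$$M=\{(u,w)\in O:\ w=g(u)\},$$

where $O\subseteq\Theta$ is open and $g$ is Lipschitz on $\mathbb R^d$. For $d=0$ this is a point, and for $d=k$ it is an open set.

A *list* is a countable well-ordered family of models that covers $\Theta$. Let $M(\theta)$ be the first model in the list that contains $\theta$. A selection procedure is *consistent* if $P_{n,\theta}(\hat M_n=M(\theta))\to1$ for every $\theta$.³

**THEOREM 2.1.** *Let Assumptions 1 and 2 hold, let $T_n$ be convergent, and let $\varepsilon>0$. There are a list of Lipschitz models, not depending on $n$, and a consistent selection procedure, depending on the data only through $\hat\theta_n$, with the following properties.*

1. *The estimator $\tilde\theta_n$ $\varepsilon$-matches $T_n$ for $\mathcal Q$.*
2. *If $p=1$, or if every $L_\theta$ is normal, then $\tilde\theta_n$ $\varepsilon$-matches $T_n$ for $\mathcal L$.*
3. *If $p=1$, then for every $\theta$, every accumulation point $\tilde L$, and all $c\in\mathbb R$ and $t\ge0$,*
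$$\tilde L([-t-\varepsilon,t+\varepsilon])\ge L_\theta([c-t,c+t])-\varepsilon.\tag{2}$$
4. *For every $\theta$ there are nonrandom subspaces $H_n$, of the same dimension as $M(\theta)$, such that*
$$\limsup_{n\to\infty}P_{n,\theta}\big(|\sqrt n(\tilde\theta_n-\theta)-\Sigma_{H_n}(\theta)J(\theta)Z_n|>\varepsilon\big)\le\varepsilon.\tag{3}$$

Part 4 is an approximate oracle property. Part 3 has a consequence for inference. Consider an interval $T_n\pm\hat t_n/\sqrt n$, where $\hat t_n$ converges in probability to a constant at each $\theta$. Move its center to $A\tilde\theta_n$ and widen it by $2\varepsilon/\sqrt n$ on each side. The pointwise asymptotic coverage then falls by at most $\varepsilon$.

### 2.2. Selection among Linear Restrictions

For a vector parameter with nonnormal limits, Theorem 2.1 covers only quadratic losses. This restriction disappears if the candidate models may depend on sample size.

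**THEOREM 2.2.** *Let Assumptions 1 and 2 hold, let $T_n$ be convergent, and let $\varepsilon>0$. There are finite families $\mathcal M_n$ of affine subspaces of $\mathbb R^k$ and a selection procedure $\hat M_n\in\mathcal M_n$, depending on $\hat\theta_n$ and on an independent uniform random variable $U$, with the following properties.*

1. *For every $\theta$ there are models $M_n(\theta,U)\in\mathcal M_n$, not depending on the data, such that*
$$\operatorname{dist}(\theta,M_n(\theta,U))\le\varepsilon/\sqrt n,\qquad \liminf_{n\to\infty}P_{n,\theta}(\hat M_n=M_n(\theta,U))\ge1-\varepsilon.$$
2. *The estimator $\tilde\theta_n$ $\varepsilon$-matches $T_n$ for $\mathcal L$.*

Part 1 is essential to the meaning of this result. Without it one could imitate an estimator by rounding it to a fine grid and calling the grid points models. Here the selected model is, with high probability, one that an oracle could have named before seeing the data.

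### 2.3. Where Do the Models Come From?

Let $K\subseteq\Theta$ be nonempty and closed; throughout, "closed" is relative to $\Theta$. A *blow-up* of $K$ at $\theta_0\in K$ is a limit in Hausdorff distance of sets

$$r_\nu^{-1}\big((K\cap B(x_\nu,r_\nu))-x_\nu\big),\qquad x_\nu\in K,\quad x_\nu\to\theta_0,\quad r_\nu\to0.\tag{4}$$

This is a local version of the microsets of Furstenberg (2008). We call the linear span of a blow-up a *tangent space*. A smooth manifold has only its usual tangent space. A general closed set may have many at one point, because it can look different at different scales.

**PROPOSITION 2.3.** *Let Assumptions 1 and 2 hold and let $T_n$ be convergent. Every nonempty closed set $K$ contains a dense set of points $\theta_0$ with the following property. For every tangent space $H$ of $K$ at $\theta_0$ and every convex $\varphi:\mathbb R^p\to\mathbb R$,*

$$E\varphi(Y)\le E\varphi(T-ET),\qquad\text{where } T\sim L_{\theta_0},\quad Y\sim N(0,\Gamma_H(\theta_0)).$$

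Hence an estimator can be very good throughout $K$ only if some piece of $K$ is, at every small scale, close to a subspace with a correspondingly small oracle covariance. We turn this piece into a model, remove it, and repeat the argument on the remainder. The process exhausts $\Theta$ in countably many steps, which is why no exceptional set is left.

## 3. THREE EXAMPLES: THE LIMITS OF THEOREM 2.1

In this section we observe $\hat\theta_n\sim N(\theta,I/n)$, and $\Theta=\mathbb R^k$.

**Example 3.1 (Smooth models do not suffice).** Let $k=2$ and $A=(1,0)$. Put $r_j=4^{-j^2}$, $e_j=((-1)^j,1)'/\sqrt2$, and

$$S=\Big\{\sum_{j\ge1}\omega_jr_je_j:\ \omega_j\in\{0,1\}\Big\}.$$

The set $S$ is compact, and two points whose digits first differ at place $i$ are at least $r_i/2$ apart. For large $n$ define $j=j(n)$ by $r_jr_{j+1}<1/n\le r_{j-1}r_j$. Then $\sqrt n\,r_{j-1}\to\infty$ and $\sqrt n\,r_{j+1}\to0$.

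Let $\hat x$ be the sum of the first $j-1$ terms of a point of $S$ nearest to $\hat\theta_n$. If $\operatorname{dist}(\hat\theta_n,S)\le n^{-1/4}$, project $\hat\theta_n$ onto the line $\hat x+\mathbb Re_j$. Otherwise leave it unchanged. Let $T_n$ be the first coordinate of the result.

For $\theta\in S$, the first $j-1$ digits are recovered with probability tending to one, and the line then passes within $2r_{j+1}$ of $\theta$. Hence $L_\theta=N(0,1/2)$ on $S$, while $L_\theta=N(0,1)$ off $S$.

Countably many points and $C^1$ curves cannot cover $S$. Otherwise, by Baire's theorem, one compact $C^1$ arc would contain a nonempty relatively open part of $S$. Changing a single digit gives arbitrarily short secants in two perpendicular directions at each point of that part, which is impossible. Consistent selection from a list of $C^1$ submanifolds therefore selects an open set at some $\theta\in S$, and has asymptotic variance $1$ there.

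**Example 3.2 (Convergence is needed).** Let $k=p=1$ and $A=1$. Repeat the construction with $e_j=1$, projecting onto the segment $[\hat x,\hat x+r_j]$. Each $\theta\in S$ is within $o(n^{-1/2})$ of an endpoint of the correct segment, so errors on one side are removed. All accumulation points of $L_{n,\theta}$ therefore have second moment at most $1/2$ on the uncountable set $S$.

On the line, a Lipschitz model is a point or an open set. Consistent selection from a list thus gives the limit $N(0,1)$ outside a countable set. (The example is in the spirit of Le Cam, 1953, Example 4, as discussed by Vovk, 2009.)

**Example 3.3 (The tolerance cannot be zero).** Again let $k=p=1$ and $A=1$. Enumerate the rationals as $q_1,q_2,\dots$, and put

$$T_n=\hat\theta_n-\sum_{i\ge1}2^{-i}(\hat\theta_n-q_i)\mathbf 1(\sqrt n|\hat\theta_n-q_i|\le1).$$

Let $Z$ be standard normal. By dominated convergence, $L_\theta$ is the law of $Z$ at irrational $\theta$ and the law of $Z-2^{-i}Z\mathbf 1(|Z|\le1)$ at $q_i$.

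An exact match would have to select $\{q_i\}$ at each $q_i$. It would be a convergent estimator whose limit is point mass at zero on the rationals and $N(0,1)$ outside a countable set. Its limit distribution would then be nowhere continuous in $\theta$, contrary to Proposition A.1.

## 4. REMARKS

**Remark 4.1.** The estimators in Theorem 2.1 have the defects described by Leeb and Pötscher (2005, Remark 4.4 and Appendix C), and their argument applies. Suppose that $M(\theta)$ has dimension less than $k$. By contiguity, it is still selected with probability tending to one under $\theta+h/\sqrt n$. For $h=(0,w)$ in the coordinates of the model, this parameter is at distance at least a constant times $|w|/\sqrt n$ from $M(\theta)$. Consequently,

$$\sup_{\vartheta\in\Theta}P_{n,\vartheta}(\sqrt n|\tilde\theta_n-\vartheta|>b)\to1\qquad\text{for every }b.$$

**Remark 4.2.** In Theorem 2.2, one procedure can match any finite number of convergent estimators at once, even if they have different matrices $A$. Their sets of uniformity points in Proposition A.1 have a dense intersection, and tangent spaces do not depend on the estimator. It suffices to use a common uniformity point and the smallest of the finitely many tolerances in Appendix C.

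**Remark 4.3.** The models depend on $T_n$ and $\varepsilon$, and the proofs give no algorithm for finding them. The matching estimator need not itself be convergent, which is why (1) is required of every accumulation point. For $p\ge2$ and nonnormal limits, we have not settled whether a fixed list can serve all convex losses. We also make no claim about nonconvex losses in that case.

## 5. CONCLUSION

In a regular parametric model, consistent model selection can match any convergent estimator in asymptotic mean-squared error, at every parameter value and up to any prescribed tolerance. In this approximate sense, post-model-selection estimators form a complete class for pointwise asymptotics.

This is not a recommendation to use them. By Remark 4.1, those that ever settle on a lower-dimensional model are not even uniformly root-$n$ consistent for $\theta$. A case for preferring some other convergent estimator to them has to rest on something besides its pointwise asymptotic mean-squared error.

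## NOTES

1. Under the usual conditions this covers pretest, Stein-type, Lasso-type, SCAD, and model averaging estimators; see Pötscher (1991), Knight and Fu (2000), Fan and Li (2001), and Hjort and Claeskens (2003). Randomized estimators are included by enlarging the sample space.
2. Asymptotic risk thus means the risk of a limit distribution. We do not assume that finite-sample moments converge.
3. The order of the list replaces the usual order by parsimony. It need not be an order by dimension.

## APPENDIX A: LOWER BOUNDS ON ARBITRARY CLOSED SETS

Assumptions 1 and 2 are in force, $T_n$ is convergent, and $K$ is a nonempty closed set. We write $\pi$ for the Prokhorov metric. The first result is a classical category argument; see Putter and van Zwet (1996) for a related statistical use.

**PROPOSITION A.1.** *There is a dense $G_\delta$ subset of $K$ whose points $\theta_0$, called uniformity points, have the following property. If $n_\nu\to\infty$, $\theta_\nu\in K$, and $\theta_\nu\to\theta_0$, then both $L_{n_\nu,\theta_\nu}$ and $L_{\theta_\nu}$ converge weakly to $L_{\theta_0}$.*

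**Proof.** By Assumption 1, $\theta\mapsto L_{n,\theta}$ is continuous. Hence the sets

$$K_{m,N}=\{\theta\in K:\ \pi(L_{n,\theta},L_{n',\theta})\le1/m\text{ for all }n,n'\ge N\}$$

are closed. For each $m$ they cover $K$, so by Baire's theorem the union of their relative interiors is open and dense in $K$. Let $\theta_0$ belong to these unions for all $m$.

Given $m$, some $K_{m,N}$ is a relative neighborhood of $\theta_0$. For large $\nu$,

$$\pi(L_{n_\nu,\theta_\nu},L_{\theta_0})\le2/m+\pi(L_{N,\theta_\nu},L_{N,\theta_0}),$$

and the same bound holds for $\pi(L_{\theta_\nu},L_{\theta_0})$. Let $\nu\to\infty$ and then $m\to\infty$. ∎

The next proof adapts the sample size to the distances between parameter points, as Vovk (2009) does for pairs of points on the line.

**PROPOSITION A.2.** *Let $\theta_0$ be a uniformity point, let $H$ be a tangent space of $K$ at $\theta_0$, and put $\Gamma=\Gamma_H(\theta_0)$. There are jointly distributed $T\sim L_{\theta_0}$ and $Y\sim N(0,\Gamma)$ such that*

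$$E[Yf(T)]=\Gamma\,E[\nabla f(T)]\tag{A.1}$$

*for every bounded $C^1$ function $f$ with bounded gradient.*

**Proof.** Write $L=L_{\theta_0}$, $J_0=J(\theta_0)$, and $\Sigma=\Sigma_H(\theta_0)$. Let $F$ be a limit of (4) that spans $H$.

Fix $s>0$ and put $n_\nu=\lceil s^2/r_\nu^2\rceil$. Passing to a subsequence, we may assume that $n_\nu$ is strictly increasing. By Proposition A.1 and Assumption 2, we may also assume that under $P_{n_\nu,x_\nu}$

$$\big(\sqrt{n_\nu}(T_{n_\nu}-Ax_\nu),\ J_0\sqrt{n_\nu}(\hat\theta_{n_\nu}-x_\nu)\big)$$

converges in distribution to a pair $(T^s,\Delta^s)$ with marginals $L$ and $N(0,J_0)$.

For $h\in F$ there are $y_\nu\in K$ with $\sqrt{n_\nu}(y_\nu-x_\nu)\to sh$. Under $P_{n_\nu,y_\nu}$, the limit distribution of the first component can be computed in two ways. By Proposition A.1 it is $L$ shifted by $sAh$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) it is the law of $T^s$ weighted by the limiting likelihood ratio. Therefore

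$$E\big[f(T^s)e^{sh'\Delta^s-s^2h'J_0h/2}\big]=\int f(x+sAh)\,dL(x).$$

Subtract $Ef(T^s)=\int f\,dL$ and divide by $s$. Since the law of $\Delta^s$ does not depend on $s$,

$$E\big|s^{-1}(e^{sh'\Delta^s-s^2h'J_0h/2}-1)-h'\Delta^s\big|\to0\qquad(s\to0).$$

The pairs $(T^s,\Delta^s)$ have fixed marginals. Along some sequence $s\to0$, which does not depend on $f$ or $h$, they therefore converge in distribution to a pair $(T,\Delta)$. Uniform integrability gives

$$E[f(T)h'\Delta]=h'A'E[\nabla f(T)]$$

for all $h\in F$, and by linearity for all $h\in H$. Apply this to the columns of $\Sigma A'$ and put $Y=A\Sigma\Delta$. Since $\Sigma J_0\Sigma=\Sigma$, the vector $Y$ has covariance matrix $\Gamma$. ∎

Identity (A.1) expresses equivariance to first order only, so the usual proof of the convolution theorem is not available. The following result replaces it. Part 1 uses the Gaussian interpolation familiar from Stein's method (Barbour, 1990). Part 2 is the argument behind the spread inequality (see Klaassen, 2023).

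**PROPOSITION A.3.** *Suppose that $E|T|^2<\infty$, that $Y\sim N(0,\Gamma)$, and that (A.1) holds.*

1. *For every convex $\varphi:\mathbb R^p\to\mathbb R$ we have $E\varphi(Y)\le E\varphi(T-ET)$. In particular, $\Gamma\le\operatorname{Cov}(T)$, and $E\ell(Y)\le E\ell(T)$ for all $\ell\in\mathcal L$.*
2. *If $p=1$, then $P(|T-c|\le t)\le P(|Y|\le t)$ for all $c\in\mathbb R$ and $t\ge0$.*

**Proof.** Identity (A.1) is unchanged by shifting $T$, so for the first inequality we may assume $ET=0$. A finite convex function is an increasing limit of Lipschitz convex functions, and these are uniform limits of their mollifications. We may thus assume that $\varphi$ is smooth, with bounded derivatives of every positive order.

For $0\le t\le1$ define the convex function

$$\varphi_t(x)=E\varphi\big(tx+\sqrt{1-t^2}\,Y\big).$$

Then $E\varphi_t(Y)=E\varphi(Y)$. For $0<t<1$, Gaussian integration by parts gives

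$$t\,\partial_t\varphi_t(x)=x'\nabla\varphi_t(x)-\operatorname{tr}\big(\Gamma\nabla^2\varphi_t(x)\big).$$

Applying (A.1) to the components of $\nabla\varphi_t$ shows that $E\operatorname{tr}(\Gamma\nabla^2\varphi_t(T))=E[Y'\nabla\varphi_t(T)]$. Put $m(t)=E\varphi_t(T)-E\varphi(Y)$. By convexity,

$$t\,m'(t)=E[(T-Y)'\nabla\varphi_t(T)]\ge E\varphi_t(T)-E\varphi_t(Y)=m(t).$$

Thus $m(t)/t$ is nondecreasing. A Taylor expansion and $ET=0$ give $m(t)=O(t^2)$ as $t\to0$. Hence $m(1)\ge0$, as required.

The covariance bound follows by taking $\varphi(x)=(a'x)^2$. For $\ell\in\mathcal L$ and general $\mu=ET$, take $\varphi=\ell(\cdot+\mu)$. Symmetry and convexity give

$$E\ell(T)\ge E\ell(Y+\mu)=\tfrac12E[\ell(Y+\mu)+\ell(Y-\mu)]\ge E\ell(Y).$$

Part 2 is trivial if $\Gamma=0$. Otherwise rescale so that $\Gamma=1$. Apply (A.1) to primitives of continuous functions with compact support. This shows that the distribution function $F_T$ of $T$ has density $x\mapsto E[Y\mathbf 1(T>x)]$.

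Among events of a given probability, an upper tail of $Y$ maximizes the integral of $Y$. The density is therefore at most $\phi(\Phi^{-1}(F_T(x)))$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. So $\Phi^{-1}\circ F_T$ is 1-Lipschitz on the interval where $0<F_T<1$, which forces that interval to be $\mathbb R$. It follows that

$$F_T(c+t)-F_T(c-t)\le\sup_z[\Phi(z+2t)-\Phi(z)]=2\Phi(t)-1.\qquad∎$$

Propositions A.1–A.3 prove Proposition 2.3. The next result carries the comparison from $\theta_0$ to nearby points.

**PROPOSITION A.4.** *Let $\theta_0$ be a uniformity point and let $\mathcal L_0$ be $\mathcal Q$ or $\mathcal L$. Let $\mathcal N$ be a weakly compact set of distributions, each of which, in the role of $\tilde L$, satisfies (1) at $\theta_0$ with zero tolerance. Given $\varepsilon>0$ and $C_0<\infty$, there is $\gamma>0$ such that (1) holds whenever*

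$$\theta\in K\cap B(\theta_0,\gamma),\qquad\pi(\tilde L,\mathcal N)\le\gamma,\qquad\int e^{2|x|}\,d\tilde L\le C_0.$$

*For $p=1$ the same statement holds with (2) in place of (1).*

**Proof.** Otherwise there are violations along sequences $\theta_\nu\to\theta_0$ and $\tilde L_\nu\to N\in\mathcal N$. By Proposition A.1, $L_{\theta_\nu}\to L_{\theta_0}$.

For (1), let $\ell_\nu$ be the violating losses. They are convex and locally uniformly bounded, so we may assume that they converge locally uniformly to some $\ell\in\mathcal L_0$. Uniform integrability and Fatou's lemma yield the contradiction

$$\lim\int\ell_\nu\,d\tilde L_\nu=\int\ell\,dN\le\int\ell\,dL_{\theta_0}\le\liminf\int\ell_\nu\,dL_{\theta_\nu}.$$

For (2), let $(c_\nu,t_\nu)$ be the violating pairs. Tightness of $\tilde L_\nu$ shows that $t_\nu$ is bounded, and tightness of $L_{\theta_\nu}$ then shows that $c_\nu$ is bounded. Along a subsequence with limit $(c,t)$,

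$$\limsup L_{\theta_\nu}([c_\nu-t_\nu,c_\nu+t_\nu])\le L_{\theta_0}([c-t,c+t])\le N([-t,t])\le\liminf\tilde L_\nu([-t_\nu-\varepsilon,t_\nu+\varepsilon]),$$

which is again a contradiction. ∎

## APPENDIX B: EXTENDING A FLAT SET TO A MODEL

Let $g$ map a subset of $\mathbb R^d$ into a Euclidean space. Call $g$ *$\delta$-flat* at a point $u$ of its domain if, for every $r>0$, there is a matrix $G$ with operator norm $\|G\|\le1$ such that

$$|g(v)-g(u)-G(v-u)|\le\delta r$$

for all $v$ in the domain with $|v-u|\le r$. The matrix may change with $r$.

The following is an extension result of Whitney type; compare David and Toro (2012) on filling holes in flat sets. What matters here is that the bound $\|G\|\le1$ is preserved, because it will encode the efficiency of the model. We achieve this by averaging slopes over many scales.

**PROPOSITION B.1.** *For every $\delta\in(0,1)$ there is $\eta>0$, depending only on $\delta$ and $d$, with the following property. If $D\subset\mathbb R^d$ is nonempty and compact, and a map $g_0$ on $D$ is $\eta$-flat at every point of $D$, then $g_0$ has a Lipschitz extension to $\mathbb R^d$ that is $\delta$-flat at every point of $D$.*

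**Proof.** Constants $C$ depend only on $d$. Let $N$ be a positive integer, to be chosen later, and put $\eta=2^{-3N}$.

*Slopes.* For $j\in\mathbb Z$ and $z\in2^j\mathbb Z^d$, flatness provides a matrix $G_j(z)$ of norm at most one such that

$$|g_0(v)-g_0(u)-G_j(z)(v-u)|\le C\eta2^j\tag{B.1}$$

for all $u,v\in D\cap B(z,(1+\sqrt d)2^j)$. Take $G_j(z)=0$ if this set is empty. Extend $G_j$ to $\mathbb R^d$ by multilinear interpolation on the grid cells. Then $\|G_j\|\le1$, and $G_j$ has Lipschitz constant at most $C2^{-j}$. By convexity, (B.1) holds with $z=u$ whenever $u,v\in D$ and $|v-u|\le2^j$.

Put $\bar G_j=N^{-1}\sum_{l=j+N+1}^{j+2N}G_l$. Then, pointwise,

$$\|\bar G_j\|\le1,\qquad\|\bar G_j-\bar G_i\|\le2|j-i|/N.\tag{B.2}$$

For $u,v\in D$ with $|v-u|\le2^{j+1}$ we also have

$$\|\bar G_j(v)-\bar G_j(u)\|\le C2^{-N},\qquad|g_0(v)-g_0(u)-\bar G_j(u)(v-u)|\le C2^{j-N}.\tag{B.3}$$

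*A preliminary extension.* Let $v^*$ be the lexicographically first point of $D$ nearest to $v$, and put $a(v)=|v-v^*|$. For $v\notin D$, define $i(v)$ by $2^{i(v)-1}<a(v)\le2^{i(v)}$ and set

$$g_1(v)=g_0(v^*)+\bar G_{i(v)}(v^*)(v-v^*).$$

On $D$ set $g_1=g_0$. This function is Borel measurable and locally bounded.

Let $u\in D$, $v\notin D$, and $|v-u|\le2^j$. Then $i=i(v)\le j$ and $|v^*-u|\le2^{j+1}$. Moreover,

$$\begin{aligned}g_1(v)-g_0(u)-\bar G_j(u)(v-u)={}&\big[g_0(v^*)-g_0(u)-\bar G_j(u)(v^*-u)\big]\\&+\big[\bar G_i(v^*)-\bar G_j(u)\big](v-v^*).\end{aligned}$$

By (B.2) and (B.3), the norm of this vector is at most

$$C2^{j-N}+\big(2(j-i)/N+C2^{-N}\big)2^i\le C2^j/N.$$

For $v\in D$ the same bound follows directly from (B.3). Hence $g_1$ is $(C/N)$-flat at every point of $D$.

*Smoothing.* For $v\notin D$, let $g(v)$ be the average of $g_1$ over $B(v,a(v))$. On $D$ set $g=g_0$. If $u\in D$ and $|v-u|\le r$, this ball lies in $B(u,2r)$. Averaging over a ball reproduces affine functions, so $g$ is $(2C/N)$-flat at every point of $D$. Choose $N$ so that $2C/N\le\delta$.

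It remains to check that $g$ is Lipschitz. Let $v\ne v_1$. If $|v-v_1|>a(v)/2$, both points lie in $B(v^*,3|v-v_1|)$, and flatness at $v^*$ gives $|g(v)-g(v_1)|\le7|v-v_1|$.

Otherwise both averaging balls lie in $B(v^*,3a(v))$, where $|g_1-g_0(v^*)|\le Ca(v)$. Their centers and radii differ by at most $|v-v_1|$, so their uniform densities differ in $L^1$ by at most $C|v-v_1|/a(v)$. Thus $|g(v)-g(v_1)|\le C|v-v_1|$. ∎

## APPENDIX C: CONSTRUCTION OF THE SELECTION PROCEDURES

For each nonempty closed set $K$, fix a uniformity point $\theta_0$ and write $J_0=J(\theta_0)$. Each proof will choose a small radius $\rho>0$. We put $K'=K\cap B(\theta_0,\rho)$ and let $O(K)$ be the interior of $B(\theta_0,\rho)$. We always require $B(\theta_0,3\rho)\subset\Theta$ and $J_0/2\le J\le2J_0$ on that ball. Both proofs use the following three facts.

*Flatness.* Given $\eta>0$, the following holds for all sufficiently small $\rho$. For every $x\in K'$ and $r>0$ there is a tangent space $H$ of $K$ at $\theta_0$ such that

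$$\operatorname{dist}(y,x+H)\le\eta r\qquad\text{for all }y\in K'\cap B(x,r).\tag{C.1}$$

It suffices to consider $r\le2\rho$. If the claim failed, there would be violations with $x_\nu\to\theta_0$ and $r_\nu\to0$. The nonempty compact subsets of the unit ball form a compact space in Hausdorff distance, so a subsequence of (4) would converge. The span of its limit would satisfy (C.1) for large $\nu$, a contradiction.

*A moment bound.* Suppose that $\theta\in K'$ and that, with probability tending to one,

$$\sqrt n\operatorname{dist}(\hat\theta_n,\hat M_n)\le(1+\sqrt k)(1+|Z_n|).\tag{C.2}$$

Put $Y_n=\sqrt n(\tilde\theta_n-\theta)$. With probability tending to one we have $J_0/4\le\hat J_n\le4J_0$, and hence $|Y_n|\le C_1(1+|Z_n|)$, where $C_1$ depends only on $J_0$ and $k$. Thus $AY_n$ is tight, and its accumulation points satisfy $\int e^{2|x|}d\tilde L\le C_0$ with $C_0$ depending only on $J_0$, $k$, and $A$. Proposition A.4 will always be applied with this $C_0$.

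*Exhaustion.* Once $O(K)$ has been chosen for every $K$, define by transfinite recursion

$$K_\xi=\Theta\setminus\bigcup_{\zeta<\xi}O_\zeta,\qquad O_\xi=O(K_\xi),$$

for as long as $K_\xi$ is nonempty. Each $O_\xi$ contains a rational ball that meets $K_\xi$, and different indices give different balls. The recursion therefore stops at a countable ordinal, and the sets $O_\xi$ cover $\Theta$.

Let $\xi(\theta)$ be the first index with $\theta\in O_\xi$. Then $\theta\in K'_{\xi(\theta)}$. Put $\hat B_n=B(\hat\theta_n,n^{-1/4})$. With $P_{n,\theta}$-probability tending to one,

$$\theta\in\hat B_n\subset O_{\xi(\theta)}.\tag{C.3}$$

On this event, $\hat B_n$ is contained in no earlier $O_\zeta$.

**Proof of Theorem 2.1.** Steps 1–3 concern a fixed $K$.

*Step 1: A common bound for the tangent spaces.* If $p\ge2$, let $W_0$ be the covariance matrix of $L_{\theta_0}$. If $p=1$, let $W_0$ be the supremum of $\Gamma_H(\theta_0)$ over the tangent spaces of $K$ at $\theta_0$. In either case $\Gamma_H(\theta_0)\le W_0$ for every tangent space; for $p\ge2$ this follows from Propositions A.2 and A.3. Put

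$$\mathcal N=\{N(0,\Gamma):\ 0\le\Gamma\le W_0\}.$$

If $p\ge2$, the members of $\mathcal N$ satisfy (1) at $\theta_0$ with zero tolerance for $\mathcal Q$. If $L_{\theta_0}$ is also normal, they do so for $\mathcal L$, by Jensen's inequality and symmetry. If $p=1$, they satisfy both (1) for $\mathcal L$ and (2) with zero tolerance. This follows from Propositions A.2 and A.3, by continuity and monotonicity in the variance.

Take $\gamma$ from Proposition A.4 for the applicable inequalities. By compactness, for small $\tau>0$ every $N(0,\Gamma)$ with $\Gamma\le W_0+2\tau I$ lies within $\gamma/2$ of $\mathcal N$. Put $W=W_0+\tau I$ and

$$q(h)=h'(J_0-A'W^{-1}A)h.$$

We may choose $\tau$ so that $q$ is nondegenerate, since its determinant is a rational function of $\tau$ that tends to $\det J_0\ne0$ at infinity. For any subspace $H$,

$$\Gamma_H(\theta_0)\le W\quad\Longleftrightarrow\quad q\ge0\text{ on }H.\tag{C.4}$$

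Indeed, for a basis matrix with $\Lambda'J_0\Lambda=I$, both sides say that $\|W^{-1/2}A\Lambda\|\le1$.

Choose linear coordinates $(u,w)\in\mathbb R^d\times\mathbb R^{k-d}$ in which $q=|u|^2-|w|^2$. A subspace on which $q\ge0$ is the graph of a linear contraction defined on a subspace of $\mathbb R^d$. Extending this contraction by zero on the orthogonal complement, we see that every tangent space is contained in some

$$H_G=\{(u,Gu):u\in\mathbb R^d\},\qquad\|G\|\le1.$$

Conversely, $q\ge0$ on every such $H_G$. The matrix $\Gamma_H(\theta)$ is continuous in $\theta$, uniformly in $H$. By (C.4), for small $\rho$ we therefore have

$$\Gamma_{H_G}(\theta)\le W_0+2\tau I\qquad(\theta\in K',\ \|G\|\le1).\tag{C.5}$$

In Steps 2 and 3, constants $C$ depend only on $J_0$ and these coordinates.

*Step 2: The model.* Suppose first that $0<d<k$, and let $\delta\in(0,1)$. By (C.1), for $x\in K'$ and $r>0$ there is a contraction $G$ with $|w-Gu|\le C\eta r$ for all $(u,w)=y-x$, $y\in K'\cap B(x,r)$. Taking $r=|y-x|$ shows that $|w|\le2|u|$ if $\eta$ is small.

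Hence $K'$ is the graph of a map $g_0$ on a compact set $D\subset\mathbb R^d$, and $g_0$ is $C\eta$-flat at every point of $D$. For small enough $\eta$, Proposition B.1 gives a Lipschitz extension $g$ that is $\delta$-flat on $D$. Let $M$ be the intersection of its graph with $O(K)$.

If $d=k$, let $M=O(K)$. If $d=0$, all tangent spaces are zero, so (C.1) with $\eta<1$ gives $K'=\{\theta_0\}$; let $M=K'$. In every case $K\cap O(K)\subseteq M\subseteq O(K)$.

*Step 3: The restricted estimator.* Fix $\theta\in K\cap O(K)$, and in this step let $Y_n=\sqrt n(\hat\theta_n(M)-\theta)$. Put $\gamma'=\min\{\varepsilon,\gamma/(2+2\|A\|)\}$. We show that, for a suitable $\delta$ not depending on $\theta$, there are nonrandom spaces $H_n$ of the form $H_G$ such that

$$\limsup_{n\to\infty}P_{n,\theta}\big(|Y_n-\Sigma_{H_n}(\theta)J(\theta)Z_n|>\gamma'\big)\le\gamma'.\tag{C.6}$$

This is immediate for $d=0$ and $d=k$, so let $0<d<k$.

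Choose $R\ge1$ with $2\operatorname{tr}(J_0^{-1})/R^2\le\gamma'$. Consider the event on which $|Z_n|\le R$ and $J_0/4\le\hat J_n\le4J_0$. The limit inferior of its probability is at least $1-\gamma'$. Write $\|\cdot\|_n$ for the norm defined by $\hat J_n$. On this event, any point nearest to $Z_n$ in a closed set containing zero has Euclidean length at most $C_2R$, where $C_2$ depends only on $J_0$.

Apply $\delta$-flatness at the $u$-coordinate of $\theta$, with radius a sufficiently large constant times $R/\sqrt n$. This gives a nonrandom $H_n=H_{G_n}$ with the following property for large $n$. Each point of length at most $C_2R$ in either of the sets $\sqrt n(\bar M-\theta)$ and $H_n$ is within $\|\cdot\|_n$-distance $\kappa=C\delta R$ of the other set.

Let $X_n$ be the $\|\cdot\|_n$-projection of $Z_n$ onto $H_n$. Then

$$\|Z_n-Y_n\|_n\le\|Z_n-X_n\|_n+\kappa,$$

and there is $Y_n^*\in H_n$ with $\|Y_n-Y_n^*\|_n\le\kappa$. By Pythagoras' theorem,

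$$\|Y_n^*-X_n\|_n^2=\|Z_n-Y_n^*\|_n^2-\|Z_n-X_n\|_n^2\le4\kappa\|Z_n\|_n+4\kappa^2.$$

Hence $|Y_n-X_n|\le CR\sqrt\delta$. Consistency of $\hat J_n$ gives $X_n=\Sigma_{H_n}(\theta)J(\theta)Z_n+o_P(1)$. Choosing $\delta$ with $CR\sqrt\delta<\gamma'$ proves (C.6). The constants are fixed in the order $\gamma,\tau,R,\delta,\eta,\rho$, and we also require $\rho\le\gamma$.

By (C.5) and (C.6), every accumulation point of the distributions of $AY_n$ is within $\gamma/2$ of some $N(0,\Gamma)$ with $\Gamma\le W_0+2\tau I$. It is therefore within $\gamma$ of $\mathcal N$. Since $\theta\in M$, (C.2) holds with $\hat M_n=M$. Proposition A.4 now gives the inequalities in parts 1–3 for $\hat\theta_n(M)$ at $\theta$, and (C.6) gives (3).

*Step 4: Selection.* Let $M_\xi$ be the model constructed for $K_\xi$. These models form a list, and $M(\theta)=M_{\xi(\theta)}$. Select the first $M_\xi$ such that $\hat B_n$ meets $M_\xi$ and is contained in $O_\xi$. If there is none, select the first model in the list. The rule is measurable because the list is countable, and it is consistent by (C.3).

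Thus $\tilde\theta_n=\hat\theta_n(M(\theta))$ with probability tending to one, and Step 3 applies at every $\theta\in\Theta$. ∎

**Proof of Theorem 2.2.** Fix $K$. Let $\mathcal G$ be the closure of the set of matrices $\Gamma_H(\theta_0)$, with $H$ ranging over the tangent spaces. Let $\mathcal N$ consist of all mixtures of $N(0,\Gamma)$, $\Gamma\in\mathcal G$. This set is weakly compact. By Propositions A.2 and A.3, its members satisfy (1) at $\theta_0$ with zero tolerance for $\mathcal L$.

Take $\gamma$ from Proposition A.4, and let $\gamma'\in(0,\min\{1,\varepsilon\})$ be small. Choose an integer $R$ and then $\eta>0$ so that

$$k\Big(1+\sqrt{2\operatorname{tr}(J_0^{-1})}\Big)\big/R\le\gamma',\qquad\eta(2+\sqrt k)R\le\gamma'.$$

Take $\rho\le\gamma$ small enough for (C.1).

*The models.* With $U$ uniform on $(0,1)$, partition $\mathbb R^k$ into the cubes

$$n^{-1/2}\big(Rz+\lceil RU\rceil(1,\dots,1)'+[0,R)^k\big),\qquad z\in\mathbb Z^k.$$

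If some $x\in K'$ is within $R/\sqrt n$ of a cube, fix such an $x$. Attach to the cube the model $x+H$ given by (C.1) with $r=(2+\sqrt k)R/\sqrt n$. This model passes within $\gamma'/\sqrt n$ of every point of $K'$ that is within $R/\sqrt n$ of the cube. Attach $\mathbb R^k$ to all other cubes. Only finitely many models occur for each $n$, because $K'$ is bounded and there are only $R$ shifts.

*Selection.* Carry out this construction for each $K_\xi$, and enumerate the indices $\xi$ by positive integers. Find the first $\xi$, in the ordinal order, with $\hat B_n\subset O_\xi$. If it exists and is among the first $n$ indices of the enumeration, select the model that its partition attaches to the cube containing $\hat\theta_n$. Otherwise select $\mathbb R^k$. The resulting family $\mathcal M_n$ is finite.

Define $M_n(\theta,U)$ in the same way, using the index $\xi(\theta)$ and the cube containing $\theta$. It passes within $\varepsilon/\sqrt n$ of $\theta$.

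*Verification.* Fix $\theta$, take $K=K_{\xi(\theta)}$, and work on the event (C.3) with $n$ large. In each coordinate, at most $1+|Z_n|$ integers lie between $\sqrt n\theta$ and $\sqrt n\hat\theta_n$. Each of them is a grid boundary for exactly one shift. Given the data, $\theta$ and $\hat\theta_n$ therefore lie in different cubes with probability at most $k(1+|Z_n|)/R$. Our choice of $R$ gives

$$\liminf_{n\to\infty} P_{n,\theta}(\hat M_n=M_n(\theta,U))\ge1-\gamma',$$

which proves part 1.

If $|Z_n|\le R$, the selected model passes within $1/\sqrt n$ of $\theta$. If $|Z_n|>R$, it still passes within $(1+\sqrt k)R/\sqrt n$ of $\hat\theta_n$. In both cases (C.2) holds.

Let $H_n$ be the direction space of $M_n(\theta,U)$. It is a tangent space of $K$ at $\theta_0$ and is independent of the data. On the event $\hat M_n=M_n(\theta,U)$,

$$|Y_n-\Sigma_{H_n}(\theta)J(\theta)Z_n|\le C\gamma'+o_P(1),$$

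where $C$ depends only on $J_0$. The accumulation points of the distributions of $A\Sigma_{H_n}(\theta)J(\theta)Z_n$ are mixtures of centered normal laws. Their covariance matrices are limits of matrices $\Gamma_H(\theta)$ with $H$ a tangent space. For small $\rho$, these mixtures lie within $\gamma/2$ of $\mathcal N$, uniformly in $\theta\in K'$.

If $\gamma'$ was chosen small enough in terms of $\gamma$, $J_0$, and $A$, every accumulation point $\tilde L$ therefore lies within $\gamma$ of $\mathcal N$. Proposition A.4 gives part 2. ∎
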